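\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{A Short Proof of Strong Correlation Decay for\\ Two-State Spin Systems at High Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a two-state spin system without hard constraints on a graph of maximum degree at most $d$, with arbitrary external fields and with inverse temperatures at most $J$ in absolute value. Zhang, Liang and Bai proved that it has strong correlation decay when $(d-1)\tanh J<1$. We give a short proof of their theorem, with the same multiplicative error and the same decay function. It consists of Dobrushin's one-site estimate, an induction on a difference of two expectations, and one differentiation. It needs no self-avoiding tree, no recursive formula for marginals and no contraction of a nonlinear map. For completeness we also prove uniqueness of the Gibbs measure and, for fixed $d$ and $J$, give the FPTAS for the partition function under the same condition.

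\medskip
\noindent\textsl{Keywords:} Strong correlation decay; Two-state spin system; Ising model; Dobrushin's condition; Partition function
\end{abstract}

\section{Introduction}

A two-state spin system puts a random sign on each vertex of a graph, with interactions along the edges. The ferromagnetic and antiferromagnetic Ising models are the standard examples. Throughout this paper all interactions are finite, so that every configuration has positive probability.

Such a system has strong correlation decay if changing some fixed spins has an exponentially small effect on a distant vertex, whatever other spins are fixed nearby. This property implies uniqueness of the Gibbs measure. Since the work of Weitz \cite{We06} it has also been a main route to approximating partition functions. Zhang, Liang and Bai \cite{ZLB} established it for maximum degree at most $d$ and arbitrary external fields when $(d-1)\tanh J<1$, where $J$ bounds the absolute values of the inverse temperatures. Their condition improves Dobrushin's condition $d\tanh J<1$, and it is sharp for the Ising model on the regular tree \cite{Do70,Ge88}.

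Their proof transfers the problem to Weitz's self-avoiding tree, prunes the tree, derives a recursive formula for the odds at the root, and shows by an inequality inspired by Lyons \cite{Ly89} that this formula contracts. Parts of this scheme now have shorter treatments. Liu, Sinclair and Srivastava \cite[Proposition 3.1]{LSS} state the contraction as a derivative bound. The recursion can also be run on the graph itself, as in Gamarnik and Katz \cite{GK}. Li and Yang \cite{LY} treat positive multi-spin systems by combining such a recursion with Birkhoff's contraction theorem and a sum over self-avoiding walks. All these arguments first find an exact nonlinear formula for a marginal and then control how errors pass through it.

We show that the theorem needs neither step. Let $F$ be the difference between the energies of the two boundary conditions. When one condition is turned continuously into the other, the logarithm of the marginal at $v$ moves with speed at most
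\[
\bigl|\,\Ex[F\mid X_v=+]-\Ex[F\mid X_v=-]\,\bigr| .
\]
This difference is linear in $F$. The law of total probability bounds it by differences of the same kind at the neighbors of $v$, each multiplied by Dobrushin's coefficient $\tanh J$. These are taken in the graph with $v$ deleted, which is why $d-1$ replaces $d$.

The ingredients have precedents. The estimate in Lemma~\ref{lem:one} is the classical one behind Dobrushin's condition \cite{Do70,Ge88}. Deleting a vertex and switching its edges one at a time is the device behind both Weitz's tree and the recursive coupling of Goldberg, Martin and Paterson \cite{GMP}; see \cite{GJMP} for positive temperature. Recursive coupling, which bounds the effect of one boundary disagreement in total variation, is the method closest to ours. Lemma~\ref{lem:two} can be read as that method with the coupling and its weighted tree replaced by one expectation. Differences of conditional means, and their role as derivatives with respect to the fields, are also familiar from spectral independence, where for two spins they are bounded through the self-avoiding tree \cite{ALO,CLV,CF}. Our contribution is to apply the linear induction directly to the energy difference. This gives the multiplicative bound of \cite{ZLB}, with its constant and for any number of disagreements, without counting paths.

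Section 2 fixes the notation. Section 3 contains the proof of the main theorem and the deduction of uniqueness. Section 4 gives the approximation algorithm, for which we claim no novelty. Section 5 compares the proofs and comments on larger spin sets. No result from the literature is assumed in any proof.

\section{Notations and Definitions}

Let $G=(V,E)$ be a finite graph with $V=\{1,\dots,n\}$ and maximum degree $\Delta(G)$. We write $i\sim j$ for adjacency and $\dist$ for the distance in $G$. Each vertex $i$ carries a spin $X_i\in\Omega=\{+,-\}$.

\begin{definition}[Gibbs Measure]
Given interactions $\beta_{ij}:\Omega^2\to\mathbb R$, with $\beta_{ij}(a,b)=\beta_{ji}(b,a)$, and fields $h_i:\Omega\to\mathbb R$, put
\[
P_G(X=\sigma)=\frac1{Z(G)}\exp\Bigl(\sum_{(i,j)\in E}\beta_{ij}(\sigma_i,\sigma_j)+\sum_{i\in V}h_i(\sigma_i)\Bigr).
\]
The normalizing constant $Z(G)$ is the partition function.
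\end{definition}

For $U\subseteq V$, a \emph{system on $U$} is a Gibbs measure on the subgraph induced by $U$, with the given interactions and with \emph{any} fields. Fixing spins only changes fields. Indeed, by Definition 1, conditioning a system on $U$ on a configuration $\sigma_\Lambda$ of $\Lambda\subseteq U$ gives the system on $U\setminus\Lambda$ with fields
\begin{equation}\label{eq:fix}
h_i+\sum_{u\in\Lambda,\ u\sim i}\beta_{ui}(\sigma_u,\cdot).
\end{equation}
For a system on $U$, a vertex $v\in U$ and a function $F$ of the spins, we write
\[
D_vF=\Ex[F\mid X_v=+]-\Ex[F\mid X_v=-].
\]

\begin{definition}[Strong Correlation Decay]
Let $f$ be an exponentially decreasing function that does not depend on $n$. The measure $P_G$ has strong correlation decay with decay function $f$ if
\[
\bigl|\log P_G(X_v=a\mid\sigma_\Lambda)-\log P_G(X_v=a\mid\eta_\Lambda)\bigr|\le f(\dist(v,\Theta))
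\]
for all $\Lambda\subset V$, $v\notin\Lambda$, $a\in\Omega$ and all configurations $\sigma_\Lambda,\eta_\Lambda$, where $\Theta=\{u\in\Lambda:\sigma_u\ne\eta_u\}$.
\end{definition}

As in \cite{ZLB}, only unfixed vertices $v$ are of interest, since the marginal at a fixed vertex is $0$ or $1$.

\begin{definition}[FPTAS]
An FPTAS for $Z(G)$ is a deterministic algorithm which, given the system and $\epsilon\in(0,1)$, returns $\widehat Z$ with $|\log\widehat Z-\log Z(G)|\le\epsilon$ in time polynomial in $n$ and $1/\epsilon$. Operations on real numbers are counted at unit cost.
\end{definition}

\section{Strong Correlation Decay}

The inverse temperature of an edge is
\[
J_{ij}=\tfrac14\bigl(\beta_{ij}(+,+)+\beta_{ij}(-,-)-\beta_{ij}(+,-)-\beta_{ij}(-,+)\bigr).
\]
Let $J=\max_{(i,j)\in E}|J_{ij}|$; any larger number would serve as well. Our goal is the following result, which is Theorem 1 of \cite{ZLB}.

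\begin{theorem}\label{thm:main}
Suppose that $\Delta(G)\le d$ and $(d-1)\tanh J<1$. Then, for arbitrary fields, $P_G$ has strong correlation decay with decay function
\[
f(t)=4Jd\,\bigl((d-1)\tanh J\bigr)^{t-1}.
\]
\end{theorem}

We may assume $d\ge1$, since otherwise there are no edges. Put $\rho=(d-1)\tanh J\in[0,1)$, with $\rho^0=1$ and $\rho^\infty=0$. Call a function $g:\Omega\to\mathbb R$ \emph{small} if $|g(+)-g(-)|\le4J$. By the definition of $J$, each function $\beta_{ij}(a,\cdot)-\beta_{ij}(b,\cdot)$ is small. The proof uses two lemmas.

\begin{lemma}\label{lem:one}
Adding a small function $g$ to the field at a vertex $w$ changes the mean of any function $F$ by at most $\tanh J\cdot|D_wF|$.
\end{lemma}

\begin{proof}
Let $p$ and $p'$ be the probabilities of $X_w=+$ before and after. The conditional laws given $X_w$ do not change, so the mean of $F$ changes by $(p'-p)D_wF$. The odds $r=p/(1-p)$ are multiplied by $k=e^{g(+)-g(-)}$. Since $kr+1/r\ge2\sqrt k$, the number $|p'-p|$ equals
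\begin{equation}\label{eq:tanh}
\Bigl|\frac{kr}{1+kr}-\frac r{1+r}\Bigr|
=\frac{|k-1|}{1+k+kr+1/r}
\le\frac{|k-1|}{(1+\sqrt k)^2}
=\tanh\frac{|\log k|}4,
\end{equation}
which is at most $\tanh J$.
\end{proof}

Now fix $\Lambda,\sigma_\Lambda,\eta_\Lambda$ and $\Theta$ as in Definition 2, and write $t_v=\dist(v,\Theta)$. By \eqref{eq:fix}, replacing $\sigma_\Lambda$ with $\eta_\Lambda$ adds to the field at $i\notin\Lambda$ the function
\[
\phi_i=\sum_{u\in\Theta,\ u\sim i}\bigl(\beta_{ui}(\eta_u,\cdot)-\beta_{ui}(\sigma_u,\cdot)\bigr),
\]
in which every term is small. For $U\subseteq V\setminus\Lambda$ put $F_U=\sum_{i\in U}\phi_i(X_i)$.

\begin{lemma}\label{lem:two}
Under the hypotheses of Theorem~\ref{thm:main}, let $v\in U\subseteq V\setminus\Lambda$, and let $m$ be the number of neighbors of $v$ in $U\cup\Theta$. Then every system on $U$ satisfies
\[
|D_vF_U|\le 4Jm\,\rho^{\,t_v-1}.
\]
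\end{lemma}

\begin{proof}
We use induction on $|U|$. With $W=U\setminus\{v\}$ we have
\[
D_vF_U=\bigl(\phi_v(+)-\phi_v(-)\bigr)+D_vF_W .
\]
It is enough to show that each of the $m$ neighbors contributes at most $4J\rho^{\,t_v-1}$ in absolute value. A neighbor in $\Theta$ contributes at most $4J$ to the first term, and if there is such a neighbor then $t_v=1$. In particular, the lemma holds when $W=\emptyset$.

The second term is the difference of the means of $F_W$ in the two systems on $W$ obtained by fixing $X_v=+$ and $X_v=-$. By \eqref{eq:fix}, we pass from the latter to the former by adding the small function $\beta_{vw}(+,\cdot)-\beta_{vw}(-,\cdot)$ to the field at each neighbor $w\in W$ of $v$. Do this for one $w$ at a time. Each intermediate measure is a system on $W$. Moreover $w$ has at most $d-1$ neighbors in $W\cup\Theta$, because $v$ is not in this set. By Lemma~\ref{lem:one} and the induction hypothesis, the step at $w$ changes the mean of $F_W$ by at most
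\[
\tanh J\cdot4J(d-1)\rho^{\,t_w-1}=4J\rho^{\,t_w}\le4J\rho^{\,t_v-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F=F_{V\setminus\Lambda}$. For $0\le s\le1$, let $P_s$ be the probability measure proportional to $e^{sF}P_G(\,\cdot\mid\sigma_\Lambda)$. The factor $e^{sF}$ adds $s\phi_i$ to the field at each $i$. Hence $P_s$ is a system on $V\setminus\Lambda$, with $P_0=P_G(\,\cdot\mid\sigma_\Lambda)$ and $P_1=P_G(\,\cdot\mid\eta_\Lambda)$. From $P_s(X_v=a)=\Ex_0[e^{sF}\mathbf 1_{X_v=a}]/\Ex_0[e^{sF}]$ we get
\[
\Bigl|\frac{\mathrm d}{\mathrm ds}\log P_s(X_v=a)\Bigr|
=\bigl|\Ex_s[F\mid X_v=a]-\Ex_s[F]\bigr|
=P_s(X_v\ne a)\,|D_vF|,
\]
where $D_v$ is taken in $P_s$. By Lemma~\ref{lem:two} this is at most $4Jd\rho^{\,t_v-1}$. Integrating over $0\le s\le1$ proves the theorem.
\end{proof}

Uniqueness follows in the usual way. On an infinite graph, a Gibbs measure is a probability measure whose conditional law on each finite set, given all other spins, is the system with the fields \eqref{eq:fix}.

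\begin{theorem}\label{thm:unique}
Consider a two-state spin system on a countably infinite graph of maximum degree at most $d$, and let $J=\sup|J_{ij}|$ be finite. If $(d-1)\tanh J<1$, then any two Gibbs measures coincide.
\end{theorem}

\begin{proof}
Fix a finite set $S$, a configuration $\tau$ on $S$ and an integer $t\ge1$. Let $G$ be the subgraph induced by the vertices within distance $t$ of $S$, and let $\Lambda$ consist of those at distance exactly $t$. Under any Gibbs measure, the probability of $X_S=\tau$ is an average of the numbers $P_G(X_S=\tau\mid\sigma_\Lambda)$. Write each of these as a product of $|S|$ one-vertex conditional probabilities and apply Theorem~\ref{thm:main} to each factor. Any two of the numbers, and hence any two averages of them, have ratio at most $e^{|S|f(t)}$. Now let $t\to\infty$.
\end{proof}

\section{Approximating the Partition Function}

An algorithm has to evaluate marginals, so here a recursive formula does enter. We use Weitz's recursion \cite{We06}, as in \cite{ZLB}, but write it on the graph in the manner of \cite{GK}. Nothing in Section 3 depends on this section.

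Let $H$ be a system on $U$ with fields $h_i$. For $v\in U$ put
\[
L(H,v)=\log\frac{P_H(X_v=+)}{P_H(X_v=-)} .
\]
Let $w_1,\dots,w_m$ be the neighbors of $v$ in $U$, and let $g_i=\beta_{vw_i}(+,\cdot)-\beta_{vw_i}(-,\cdot)$. Let $H_1$ be the system on $U\setminus\{v\}$ given by \eqref{eq:fix} for $X_v=-$, and obtain $H_{i+1}$ from $H_i$ by adding $g_i$ to the field at $w_i$. Then $H_{m+1}$ is the system given by \eqref{eq:fix} for $X_v=+$, and $Z(H_{i+1})/Z(H_i)$ is the mean of $e^{g_i(X_{w_i})}$ in $H_i$. Multiplying these ratios gives
\begin{equation}\label{eq:rec}
L(H,v)=h_v(+)-h_v(-)+\sum_{i=1}^m\psi_i\bigl(L(H_i,w_i)\bigr),
\end{equation}
where
\[
\psi_i(x)=\log\frac{e^{g_i(+)+x}+e^{g_i(-)}}{e^x+1}.
\]
Put $L_0=0$. For $t\ge1$, define $L_t(H,v)$ by the right side of \eqref{eq:rec} with $L_{t-1}$ in place of $L$. Let $G_j$ be the system on $\{j,\dots,n\}$ obtained from $P_G$ by fixing $X_1=\dots=X_{j-1}=+$. Let $Z_+$ be the unnormalized weight of the all-plus configuration of $G$.

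\medskip
\noindent\textbf{Algorithm for $Z(G)$.}\\
\textbf{Input:} a two-state spin system on $G$ and a precision $\epsilon\in(0,1)$.
\begin{enumerate}
\item Take the least integer $t\ge1$ with $f(t)\le\epsilon/n$.
\item For $j=1,\dots,n$, compute $\widehat p_j=\bigl(1+e^{-L_t(G_j,j)}\bigr)^{-1}$.
\end{enumerate}
\textbf{Output:} $\widehat Z=Z_+/(\widehat p_1\cdots\widehat p_n)$.

\begin{theorem}\label{thm:fptas}
Fix $d$ and $J$ with $(d-1)\tanh J<1$. The algorithm is an FPTAS for $Z(G)$ on the systems with $\Delta(G)\le d$, all $|J_{ij}|\le J$ and arbitrary fields.
\end{theorem}

\begin{proof}
We claim that $|L_t(H,v)-L(H,v)|\le4Jm\rho^{\,t-1}$ for $t\ge1$, where $m$ is the degree of $v$ in $H$. The values of $\psi_i$ lie between $g_i(-)$ and $g_i(+)$, which gives the case $t=1$. Next, $|\psi_i'(x)|$ is the left side of \eqref{eq:tanh} with $r=e^x$ and $k=e^{g_i(+)-g_i(-)}$, so it is at most $\tanh J$. Since $w_i$ has degree at most $d-1$ in $H_i$, the claim follows by induction on $t$.

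Let $p_j=P_{G_j}(X_j=+)$. The function $x\mapsto\log(1+e^{-x})$ is $1$-Lipschitz, so $|\log\widehat p_j-\log p_j|\le f(t)\le\epsilon/n$. Since $p_1\cdots p_n=Z_+/Z(G)$, we obtain $|\log\widehat Z-\log Z(G)|\le\epsilon$. Finally, $t=O(1+\log(n/\epsilon))$, and each $\widehat p_j$ takes at most $(d+1)^t$ recursive calls of cost $O(n)$. The running time is therefore polynomial in $n$ and $1/\epsilon$.
\end{proof}

\section{Conclusions and Discussions}

For two-state systems with finite interactions, maximum degree at most $d$ and $(d-1)\tanh J<1$, we have obtained the decay function of \cite{ZLB} from the one-site estimate that underlies Dobrushin's condition. The proof of Theorem~\ref{thm:main} uses none of the four lemmas of \cite{ZLB}: the contraction of fractional linear maps, the pruning of subtrees, the decay on trees, and the self-avoiding tree identity. Compared with the argument on graphs in \cite{LY}, it drops the ratio recursion, Birkhoff's theorem and the sum over walks. The simplification concerns correlation decay; the algorithm of Section 4 is the known one.

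The proof of Theorem~\ref{thm:main} also applies to any finite spin set with finite interactions. Let $4J$ bound the oscillation (maximum minus minimum) of every function $\beta_{ij}(a,\cdot)-\beta_{ij}(b,\cdot)$, call $g$ small if its oscillation is at most $4J$, and read $|D_vF|$ as the oscillation of $a\mapsto\Ex[F\mid X_v=a]$. Adding a small function at $w$ multiplies the odds of any nontrivial event $\{X_w\in C\}$ by a factor between $e^{-4J}$ and $e^{4J}$. By \eqref{eq:tanh}, the law of $X_w$ then moves by at most $\tanh J$ in total variation, which gives Lemma~\ref{lem:one}. Lemma~\ref{lem:two} is proved as before for each pair of spins at $v$, and the last step uses $|\Ex[F\mid X_v=a]-\Ex[F]|\le|D_vF|$. Thus Theorem~\ref{thm:main} holds with the same condition and the same decay function. For symmetric interactions, this condition is the bounded-degree case of the one in \cite{LY}.

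Because Lemma~\ref{lem:one} is uniform in the fields, the argument gains nothing from strong fields, and it does not cover hard constraints. It would be interesting to know whether a weighted form of Lemma~\ref{lem:two} gives an equally short proof at Weitz's threshold for the hard-core model.

\end{document}
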